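# Penalized Trivariate Splines without Quasi-Uniformity: Minimax Rates on Degenerate and Random Delaunay Triangulations

Claude

*Autonomous unpublished manuscript*

*Abstract:* Trivariate penalized splines over triangulations recover a signal from a noisy 3D point cloud. Their known convergence rates require a quasi-uniform triangulation, a condition that meshes built from the cloud itself typically violate. We remove this requirement. We prove $L^2$ and supremum norm rates on meshes whose tetrahedra may be arbitrarily flat, arbitrarily small or empty of data, provided that the degenerate ones form small clusters. As a consequence, the estimator attains the minimax rates in both norms on the unprocessed Delaunay triangulation of a random cloud. For $C^1$ splines we also bound the $L^2$ risk on every triangulation. The bound involves an effective mesh size built from the circumradii of the triangular faces, and a matching example shows that this quantity is sharp.

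## 1. Introduction

Point clouds in medical imaging and the geosciences record a noisy signal at many locations inside an irregular solid. Li et al. (2024) proposed to estimate the signal by a trivariate penalized spline over a triangulation (TPST). Their main result, Theorem 1, bounds the error in the $L^2$ and supremum norms when the triangulation is quasi-uniform, meaning that all tetrahedra have comparable size and none is flat.

This assumption is hard to reconcile with the way meshes are made. First, three-dimensional Delaunay meshes contain slivers, which are nearly flat tetrahedra with well-shaped faces. Second, when the vertices are data locations, some edges are very short and many tetrahedra contain no observation in their interior. Third, on such meshes the usual tools, namely stable local bases and inverse inequalities, lose their uniform constants.

We prove three results that do not assume quasi-uniformity.

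- Theorem 1 gives rates in both norms when the degenerate tetrahedra form clusters that are small compared with the smoothing bandwidth. The constants do not depend on how degenerate those tetrahedra are. On quasi-uniform meshes the theorem also reduces the penalty terms of Li et al. (2024).
- Theorem 2 gives minimax rates on the Delaunay triangulation of a random cloud, with no mesh improvement. Every observation may be a vertex.
- Theorem 3 bounds the $L^2$ risk of $C^1$ splines with no condition on shapes or clusters. Proposition 3 shows that its effective mesh size is sharp, and that small tetrahedra alone do not ensure consistency.

The closest statistical results all concern regular meshes. Lai and Wang (2013) treated the bivariate estimator, and Huang and Su (2021) obtained $L^2$ rates under both light and heavy penalties. Dong et al. (2026) give a supremum norm rate for lightly penalized TPST on quasi-uniform meshes. The Bayesian triangulation splines of Pyeon, Lim and Jeong (2026) are analyzed under shape regularity.

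Several tools come from numerical analysis. Replacing a function by one polynomial near degenerate cells appears in Kučera (2016) and Duprez, Lleras and Lozinski (2019), for linear finite elements. We glue such local pieces as in Melenk and Babuška (1996). Deriving supremum norm bounds from exponential decay goes back to Douglas, Dupont and Wahlbin (1975); see Huang (2003) for regression splines. Circumradius estimates for Lagrange interpolation on triangles are due to Kobayashi and Tsuchiya (2015). Our anisotropic argument and our zigzag example use ideas of Babuška and Aziz (1976). The main new steps are a stable way to cut off an arbitrary smooth spline across degenerate clusters (Lemma A.2) and a $C^1$ approximation bound that is unaffected by slivers (Lemma 2(iii)).

Section 2 describes the meshes and spline spaces, and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their limits. Proofs are in Supplements A and B.

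## 2. Triangulations, trivariate splines and their properties

### 2.1. Triangulations

Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with Lipschitz boundary. A *triangulation* $\triangle$ is a set of $N$ closed tetrahedra that cover $\Omega$, each of which meets $\Omega$, and any two of which intersect at most in a common vertex, edge or face. It is *fitted* if the union is $\overline\Omega$, as in Li et al. (2024).

For $T\in\triangle$, let $|T|$ be its diameter, $V_T$ its volume, and $R_T$ the largest circumradius of its four faces. Let $\varrho_T$ be the radius of the largest open ball in $T\cap\Omega$. Put $|\triangle|=\max_T|T|$ and $\varrho_\triangle=\min_T\varrho_T$. The mesh is *$\beta$-quasi-uniform* if $|\triangle|\le\beta\varrho_\triangle$.

Fix $\beta$ and a length $h$. Call $T$ *regular* if $|T|\le h$ and $|T|\le\beta\varrho_T$, and *exceptional* otherwise. A *cluster* is a connected component of the open $h$-neighborhood of the union of the exceptional tetrahedra. For $y\in\Omega$, let $\Lambda(y)$ be $h$ plus the largest diameter of a cluster within distance $h$ of $y$, with $\Lambda(y)=h$ if there is none.

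For $L\ge1$, we call $\triangle$ *$(h,L)$-tame* if every cluster has diameter at most $Lh$. This implies $|\triangle|\le Lh$, but places no lower bound on any edge, angle or volume. A $\beta$-quasi-uniform mesh is $(|\triangle|,1)$-tame.

### 2.2. From a point cloud to a triangulation

Suppose that the locations $p_1,\dots,p_n$ are i.i.d. with a density bounded above and away from zero on $\Omega$. Fix an open cube $\mathcal D\supset\overline\Omega$ and an integer $M\le n$. Take as vertices $p_1,\dots,p_M$ together with $M$ independent uniform points of $\mathcal D\setminus\overline\Omega$. The extra points carry no response and serve only to cover the boundary. Let $\triangle_M$ consist of the Delaunay tetrahedra of these vertices that meet $\Omega$.

The shortest edge of $\triangle_M$ has length $O_P(M^{-2/3})$, while the typical spacing is $M^{-1/3}$. The mesh is therefore far from quasi-uniform. It is, however, tame.

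**Lemma 1.** *There are constants $A,\beta,c,C$, and events $E_M$ with $\Pr(E_M)\to1$ on which $\triangle_M$ covers $\Omega$, such that for $h=AM^{-1/3}$ and large $M$,*
$$\Pr\{E_M,\ \Lambda(y)>kh\}\le Ce^{-ck},\qquad y\in\Omega,\ k\ge1 .$$
*Moreover, $N=O_P(M)$, and $\triangle_M$ is $(h,C\log M)$-tame with probability tending to one.*

### 2.3. Splines on a triangulation

Let $\mathcal P_d$ denote the polynomials of degree at most $d$, with $\mathcal P_{-1}=\{0\}$. The space $\mathcal S=\mathcal S_d^r(\triangle)$ consists of all $g\in C^r(\Omega)$ that agree on each $T\cap\Omega$ with some $g_T\in\mathcal P_d$. Equivalently, adjacent pieces have equal derivatives up to order $r$ on every common face that meets $\Omega$.

Write $\|g\|_U$ for the norm of $L^2(U\cap\Omega)$, and
$$|g|_{k,U}^2=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\|D^\alpha g\|_U^2,\qquad |g|_{k,\infty,U}=\max_{|\alpha|=k}\|D^\alpha g\|_{\infty,U}.$$
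Derivatives are taken piecewise, and we omit $U$ when $U=\Omega$.

**Lemma 2.** *Let $d\ge8r+1$ and let $\triangle$ be any triangulation. There are linear projections $I_T:C^\infty(T)\to\mathcal P_d$ and a constant $C=C(d)$ such that the following hold for $0\le k\le d$.*

*(i) If $u_T$ and $u_{T'}$ have equal derivatives up to order $r$ on a common face, then so do $I_Tu_T$ and $I_{T'}u_{T'}$.*

*(ii) $|u-I_Tu|_{k,\infty,T}\le C\varrho_T^{-k-r}|T|^{d+1+r}|u|_{d+1,\infty,T}$.*

*(iii) If $r=1$, then for each $u\in C^\infty(\mathbb R^3)$ there is $g\in\mathcal S_d^1(\triangle)$ with*
$$|u-g_T|_{k,\infty,T}\le C\varrho_T^{-k}R_T|T|^d|u|_{d+1,\infty,T}\quad\text{for all }T\in\triangle .$$

For $k=0$, the bound in (iii) depends on the faces of $T$ but not on its thickness.

## 3. Penalized spline estimators

We observe $W_i=m(p_i)+\epsilon_i$ at locations $p_i\in\Omega$, $i=1,\dots,n$. For an integer $q\ge2$ and $\rho_n\ge0$, define
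$$\widehat m=\arg\min_{g\in\mathcal S}\ \sum_{i=1}^n\{W_i-g(p_i)\}^2+\rho_n|g|_q^2 .$$
The case $q=2$ is the TPST estimator. Throughout, $d\ge\max(8r+1,q)$ and
$$\lambda=\rho_n/n,\qquad b=\max\{\varrho_\triangle,\ \lambda^{1/(2q)}\}.$$
The length $b$ will act as the bandwidth.

Let $\langle f,g\rangle_{n,U}=n^{-1}\sum_{p_i\in U}f(p_i)g(p_i)$, with seminorm $\|\cdot\|_{n,U}$, and let $\langle\cdot,\cdot\rangle_{q,U}$ be the bilinear form of $|\cdot|_{q,U}^2$. Put
$$a_U(f,g)=\langle f,g\rangle_{n,U}+\lambda\langle f,g\rangle_{q,U},\qquad a_U(g)=a_U(g,g).$$
Under the hypotheses of our theorems, $a=a_\Omega$ is positive definite on $\mathcal S$. For $x\in\Omega$ there is then a unique $G_x\in\mathcal S$ with $a(G_x,g)=g(x)$ for all $g\in\mathcal S$, and $G_x(y)=G_y(x)$. The normal equations give
$$\widehat m=\overline m+\xi,\qquad \overline m(x)=\langle m,G_x\rangle_n,\qquad \xi(x)=\frac1n\sum_{i=1}^nG_x(p_i)\epsilon_i. \tag{3.1}$$
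We call $\overline m-m$ the bias term and $\xi$ the noise term.

## 4. Theoretical results

The triangulation may depend on the locations in any way. We write $\mathrm E_*$ for expectation given the locations and the triangulation. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $\Omega,d,q,\beta$ and the fixed constants in the assumptions. They never depend on $n,\lambda,h$ or $L$.

### 4.1. Convergence rate

We use the following assumptions.

- **(A1)** For some $0<s\le d+1$, the function $m$ extends to $\mathbb R^3$ with Hölder norm of order $s$ at most $C_m$. For integer $s$ we use the $W^{s,\infty}$ norm.
- **(A2)** Given the locations and the triangulation, the $\epsilon_i$ are independent and centered, with $\mathrm E_*|\epsilon_i|^\nu\le C_\epsilon$ for some $\nu\ge2$.
- **(A3)** Every ball $B$ of volume at least $\delta_n^3$ contains at most $c_2n\operatorname{vol}(B)$ locations. If $B\subset\Omega$, it also contains at least $c_1n\operatorname{vol}(B)$.
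- **(A4)** The mesh is $(h,L)$-tame with $L^{q+3}h\le Kb$, and $C_0\delta_n\le b\le1$. If $r<q-1$, we also require $\lambda\le\varrho_\triangle^{2q}$.

Here $K$ is any fixed constant, and $C_0=C_0(\Omega,d)$ is sufficiently large.

By Stein's (1970) extension theorem, $m\in W^{\ell+1,\infty}(\Omega)$ gives (A1) with $s=\ell+1\le d+1$. Voxel grids satisfy (A3) with $\delta_n\asymp n^{-1/3}$.

The random design of Section 2.2 satisfies (A3) with $\delta_n\asymp(\log n/n)^{1/3}$, with probability tending to one, and does so for tetrahedra as well as balls. Indeed, on a Vapnik–Chervonenkis class the empirical measure obeys $|P_n(B)-P(B)|\le P(B)/2+C\log n/n$ uniformly, with probability tending to one (Boucheron, Bousquet and Lugosi, 2005, Section 5.1).

A quasi-uniform mesh satisfies $L^{q+3}h\le Kb$ with $K=\beta$ for every $\lambda\ge0$. On other meshes, (A4) asks the penalty to smooth over the clusters.

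Define the scaled norms
$$[g]_{t,U}^2=\sum_{k\le q}t^{2k}|g|_{k,U}^2,\qquad [g]_{t,\infty,U}=\max_{k\le q}t^k|g|_{k,\infty,U}.$$

**Lemma 3.** *Assume (A3) and $C_0\delta_n\le t\le1$. Suppose that either*

*(i) $t=\lambda^{1/(2q)}$ and $g\in H^q(\Omega)$, or*

*(ii) $t=\varrho_\triangle\ge\lambda^{1/(2q)}$, $|\triangle|\le Kt$ and $g\in\mathcal S$.*

*For $U\subset\Omega$, let $U^+$ be its $Ct$-neighborhood in $\Omega$. Then*
$$t^3\|g\|_{\infty,U}^2+[g]_{t,U}^2\lesssim a_{U^+}(g),\qquad a_U(g)\lesssim\|g\|_{U^+}^2+t^{2q}|g|_{q,U^+}^2 .$$

Under (A4), Lemma 3 applies to all $g\in\mathcal S$ with $t=b$. The next lemma shows that the estimator is local at this scale, whatever happens inside the clusters.

**Lemma 4.** *Under (A3) and (A4), for all $x,y\in\Omega$,*
$$|G_x(y)|+b^{q-3/2}|G_x|_{q,B(y,b)}\lesssim b^{-3}e^{-c|x-y|/b}.$$

It yields the sizes of the bias and noise terms.

**Proposition 1.** *Under (A1), (A3) and (A4), $\|\overline m-m\|_\infty\lesssim b^s+\lambda b^{-q}$.*

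**Proposition 2.** *Under (A2)–(A4), $\sup_x\mathrm E_*\xi(x)^2\lesssim(nb^3)^{-1}$ and*
$$\mathrm E_*\|\xi\|_\infty\lesssim\Big(\frac{\log n}{nb^3}\Big)^{1/2}+\frac1{b^3}\Big(\frac{\log n}n\Big)^{1-1/\nu}.$$

Inserting these bounds in (3.1) proves the first theorem.

**Theorem 1.** *Under (A1)–(A4),*
$$\big(\mathrm E_*\|\widehat m-m\|^2\big)^{1/2}\lesssim b^s+\frac{\rho_n}{nb^q}+\frac1{\sqrt{nb^3}},$$
$$\mathrm E_*\|\widehat m-m\|_\infty\lesssim b^s+\frac{\rho_n}{nb^q}+\Big(\frac{\log n}{nb^3}\Big)^{1/2}+\frac1{b^3}\Big(\frac{\log n}n\Big)^{1-1/\nu}.$$

**Remark 1.** In three dimensions the minimax rates are $n^{-s/(2s+3)}$ in $L^2$ and $(\log n/n)^{s/(2s+3)}$ in the supremum norm (Stone, 1982). Theorem 1 attains them when $\lambda\lesssim b^{s+q}$ and, respectively, $b\asymp n^{-1/(2s+3)}$ or $b\asymp(\log n/n)^{1/(2s+3)}$. The second case needs $\nu\ge2+3/s$, which is the moment condition of Chen and Christensen (2015). Li et al. (2024) do not display the last term of our bound, but their truncation argument requires a relation between $N$, $n$ and $\nu$ under which it is dominated.

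**Remark 2.** Let $q=2$ and $s\ge2$, and let $\triangle$ be quasi-uniform. The bias bound of Li et al. (2024) is
$$|\triangle|^s+\lambda|\triangle|^{-7/2}+\lambda|\triangle|^{s-11/2},$$
and their supremum norm bound has the further term $\lambda|\triangle|^{-4}$. Our bias bound is at most of order $|\triangle|^s+\min(\lambda|\triangle|^{-2},\lambda^{1/2})$, and in the noise term $|\triangle|$ is replaced by $\max(|\triangle|,\lambda^{1/4})$.

### 4.2. Delaunay triangulations of the cloud

**Theorem 2.** *Let $\triangle=\triangle_M$ be as in Section 2.2, with $M\to\infty$. Assume (A1), (A2) and $r\ge q-1$.*

*(i) If $\lambda\le1$ and $\lambda^{-3/(2q)}(\log n)^{3q+9}\le M\le n$, then with probability tending to one both bounds of Theorem 1 hold with $b=\lambda^{1/(2q)}$. In particular, if $s\le q$, $\nu\ge2+3/s$ and $\lambda\asymp(\log n/n)^{2q/(2s+3)}$, then*
$$\|\widehat m-m\|_\infty=O_P\{(\log n/n)^{s/(2s+3)}\}.$$

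*(ii) If $s\ge q$ and $(C_0\delta_n)^{2q}\le\lambda\le1$, then*
$$\|\widehat m-m\|=O_P\{M^{-s/3}+\lambda^{1/2}+(M/n)^{1/2}\}.$$
*In particular, $M\asymp n^{3/(2s+3)}$ and $\rho_n=1$ give the rate $n^{-s/(2s+3)}$.*

Thus the original TPST estimator, with $q=2$, $r=1$ and $d\ge9$, is minimax on these meshes in $L^2$ for every $0<s\le d+1$, and in the supremum norm for $s\le2$. A penalty of order $q\ge s$ gives supremum norm optimality for larger $s$.

### 4.3. Arbitrary triangulations

Slivers may also form connected sheets, and then the clusters are large. For such meshes we introduce the *effective mesh size*
$$\overline h_\lambda=\Big\{\sum_{T\in\triangle}V_TR_T^2|T|^{2d}\big(1+\lambda\varrho_T^{-4}\big)\Big\}^{1/(2d+2)}.$$

**Theorem 3.** *Let $q=2$, $r=1$, $d\ge9$ and $\lambda\le1$. Assume (A1)–(A3) with $s\ge2$, and let $\triangle$ be any fitted triangulation. Suppose that either*

*(a) $\lambda\ge(C_0\delta_n)^4$, or*

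*(b) (A3) also holds for open and closed tetrahedra, and $\min_TV_T\ge(C_0\delta_n)^3$.*

*Then, with a constant independent of $\triangle$,*
$$\mathrm E_*\|\widehat m-m\|^2\lesssim\overline h_\lambda^{\,2s}+\lambda+\frac{\min(N,\lambda^{-3/4})}n .$$

**Remark 3.** If all circumspheres have radius at most $R$, then $R_T\le R$ and $\overline h_0\lesssim R$. Take a random design, $\rho_n=0$, $R\asymp n^{-1/(2s+3)}$ and $N\lesssim R^{-3}$. The estimator is then minimax as soon as all volumes exceed $C\log n/n$. Slivers may be arranged in any way, with $|T|/\varrho_T$ as large as a multiple of $n^{2s/(2s+3)}/\log n$.

The quantity $\overline h_0$ is sharp over its whole range.

**Proposition 3.** *Let $\Omega=(0,1)^3$, $d\ge9$ and $0<s\le d+1$. There is $C$ with the following property. Whenever $1/h$ is an integer and $Ch\le\eta\le1$, there are a fitted triangulation and a function $m$ satisfying (A1) such that*
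$$|\triangle|\asymp h,\qquad N\asymp h^{-3},\qquad \overline h_0\asymp\eta,\qquad \inf_{g\in\mathcal S_d^1(\triangle)}\|g-m\|\gtrsim\eta^s .$$

With $\eta=1$ and $h\to0$, no estimator with values in $\mathcal S_d^1(\triangle)$ is uniformly consistent. So $|\triangle|$ cannot replace the effective mesh size in Theorem 3, for any fixed degree.

## 5. Conclusions and discussion

Quasi-uniformity is not needed for optimal estimation by trivariate penalized splines. The penalty smooths over small clusters of degenerate tetrahedra, and the clusters of a random Delaunay mesh are small. For $L^2$ approximation by $C^1$ splines, the obstruction comes from faces with large circumradius rather than from slivers.

The results have three limitations.

- We assume $d\ge8r+1$, whereas Li et al. (2024) assume $d\ge6r+3$. Our condition is weaker for $r=0$, the same for $r=1$, and stronger for $r\ge2$.
- On random Delaunay meshes we do not claim supremum norm optimality when $s>q$.
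- We do not claim that the power of $L$ in (A4), or the factor $1+\lambda\varrho_T^{-4}$ in $\overline h_\lambda$, is the best possible.

---

# Supplemental materials

## A. Splines on degenerate triangulations

### A.1. Proof of Lemma 2

We use an element of the type introduced by Ženíšek (1973); see Hu, Lin and Wu (2024) for the general construction. We give the details because we need to control the dependence on shape. "Vanishing to order $k$" means that all derivatives of order at most $k$ vanish.

*Step 1: the functionals.* For a vertex, edge or face $\sigma$ of $T$, put $r_\sigma=4r$, $2r$ or $r$, respectively. Let $Z_T$ consist of the polynomials in $\mathcal P_d$ that vanish to order $r_\sigma$ on every $\sigma$. For a face $F$ and $j\le r$, let $Z_F^j$ consist of the polynomials in $\mathcal P_{d-j}(F)$ that vanish to order $4r-j$ at its vertices and to order $2r-j$ on its edges. Consider the functionals:

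- (V) $D^\alpha u(v)$ at each vertex, for $|\alpha|\le4r$;
- (E) $\int_e\phi\,D_\perp^\alpha u$ on each edge, for $|\alpha|=k\le2r$ and $\phi\in\mathcal P_{d-8r-2+k}(e)$, where $D_\perp$ acts in two normal directions;
- (F) $\int_F\phi\,\partial_F^ju$ on each face, for $j\le r$ and $\phi\in Z_F^j$, where $\partial_F$ is the normal derivative;
- (T) $\int_T\phi\,u$, for $\phi\in Z_T$.

Suppose that they annihilate $z\in\mathcal P_d$. By (V), $D_\perp^\alpha z|_e$ has zeros of multiplicity $4r-k+1$ at both ends. The remaining factor lies in $\mathcal P_{d-8r-2+k}(e)$, so it vanishes by (E). Then $\partial_F^jz|_F\in Z_F^j$, and it vanishes by (F). Finally $z\in Z_T$, so $z=0$ by (T).

To count the functionals, let $\kappa=(\kappa_1,\dots,\kappa_4)$ be a Bernstein index of degree $d$, and let $|\kappa|_\sigma$ be the sum of its entries at the vertices outside $\sigma$. A polynomial vanishes to order $r_\sigma$ on $\sigma$ exactly when its Bernstein coefficients vanish on $A_\sigma=\{\kappa:|\kappa|_\sigma\le r_\sigma\}$.

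We have $|\kappa|_{\sigma\cap\sigma'}\le|\kappa|_\sigma+|\kappa|_{\sigma'}$ and $d>8r$. Hence $A_\sigma\cap A_{\sigma'}\subset A_{\sigma\cap\sigma'}$, with $A_\emptyset=\emptyset$. Each index in $\bigcup A_\sigma$ therefore has a unique smallest $\sigma$.

A vertex receives $\binom{4r+3}3$ indices, an edge receives $\sum_{k\le2r}(k+1)(d-8r-1+k)$, and a face receives $\sum_j\dim Z_F^j$. There remain $\dim Z_T$ indices. These numbers match (V)–(T). So there is a unique $I_Tu\in\mathcal P_d$ on which all the functionals agree with $u$.

*Step 2: traces.* The same argument on a triangle defines a projection $J_F^j$ onto $\mathcal P_{d-j}(F)$. It matches derivatives up to order $4r-j$ at the vertices, moments of the $k$th in-plane normal derivative against $\mathcal P_{d-8r-2+j+k}(e)$ for $k\le2r-j$, and moments against $Z_F^j$. Applied to $\partial_F^ju$, these functionals are combinations of (V), (E) and (F). Therefore
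$$\partial_F^jI_Tu|_F=J_F^j(\partial_F^ju|_F),\qquad j\le r, \tag{A.1}$$
which proves (i).

*Step 3: affine invariance.* Suppose that (V) and (E) annihilate $w$. Integrating tangential derivatives by parts gives $\int_e\phi\,D^\alpha w=0$ for *every* derivative of order $k\le2r$ and every $\phi\in\mathcal P_{d-8r-2+k}(e)$. The common kernel of (V), (E) and (T) is thus affine invariant. For the same reason, $J_F^j$ commutes with affine maps.

Put $t=|T|$ and $\mu=t^{d+1}|u|_{d+1,\infty,T}$. We claim that if $z\in\mathcal P_d$ and (V), (E), (T) annihilate $u-z$, then
$$|u-z|_{k,\infty,T}\le C\varrho_T^{-k}\Big(\mu+\max_F\max_{i\le r}t^i|u-z|_{i,\infty,F}\Big), \tag{A.2}$$
where the derivatives on $F$ are taken in all three variables.

To see this, let $P$ be the degree $d$ Taylor polynomial of $u$ at a point of $T$, and pull back to a reference tetrahedron. There $u-P$ has all derivatives up to order $d$ bounded by $C\mu$. By Step 1, the functionals (V), (E), (T), together with the suprema on the faces of derivatives up to order $r$, define a norm on $\mathcal P_d$. Equivalence of norms bounds $\|z-P\|_{\infty,T}$ by $C$ times the bracket in (A.2). Markov's inequality gives the claim.

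By (A.1) and affine invariance, a derivative of $u-I_Tu$ on $F$ of normal order $j$ and tangential order $i$, with $i+j\le r$, is at most $C\varrho_T^{-i}t^{-j}\mu$. Here we used that the inradius of $F$ is at least that of $T$. Now (A.2) gives (ii).

*Step 4: proof of (iii).* Let $r=1$. Parametrize $F$ by the triangle $\{x,y\ge0,\ x+y\le1\}$, with the origin at its largest angle $\vartheta$. Let the edges along the $x$- and $y$-axes have lengths $l_1\le l_2$.

For $w$ on this triangle, put $\gamma(y)=w(0,y)$. Let $\Gamma(y)$ be the polynomial of degree $d$ that has the same derivatives up to order $4$ at $0$ and $1$ as $\gamma$, and the same moments against $\mathcal P_{d-10}$. Define
$$J_F'w=J_F^0(w-\gamma)+\Gamma .$$
This operator reproduces $\mathcal P_d$.

The vertex and edge functionals of $J_F^0$ annihilate $\gamma-\Gamma$. This is immediate at the vertices and on the edge $y=0$. On the other two edges it follows by integration by parts in $y$. So $J_F'w$ has the same vertex and edge data as $w$.

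Since $\gamma$ and $\Gamma$ do not depend on $x$,
$$\partial_x(w-J_F'w)=\partial_x(\mathrm{Id}-J_F^0)(w-\gamma),\qquad (w-\gamma)(x,y)=\int_0^x\partial_xw(x',y)\,dx'.$$
Hence $\|\partial_x(w-J_F'w)\|_\infty\le C\|\partial_xw\|_{C^4}$. Subtract from $w$ a polynomial in $\mathcal P_d$ whose $x$-derivative is the degree $d-1$ Taylor polynomial of $\partial_xw$. The bound improves to $C|\partial_xw|_{d,\infty}$. Similarly, $\|w-J_F'w\|_{C^1}\le C|w|_{d+1,\infty}$.

When $w$ is the pullback of $u|_F$, these two bounds are at most $Cl_1l_2^d$ and $Cl_2^{d+1}$ times $|u|_{d+1,\infty,T}$. The derivatives of the error along both unit edge directions are therefore at most $Cl_2^d|u|_{d+1,\infty,T}$. Also $1/\sin\vartheta\le2R_T/l_2$ by the law of sines. So the tangential gradient of the error is at most $CR_Tt^{d-1}|u|_{d+1,\infty,T}$.

Fix one operator $J_F'$ for each face. Define $g_T$ like $I_Tu$, but take the values (F) with $j=0$ from $J_F'(u|_F)$. On $F$, the trace of $g_T$ is then $J_F'(u|_F)$ and its normal derivative is $J_F^1(\partial_Fu|_F)$. Thus $g\in\mathcal S_d^1(\triangle)$. The normal derivative of the error is at most $C\mu/t$, as in Step 3. Since $t\le2R_T$, (A.2) gives (iii). ∎

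### A.2. Patching across clusters

Let $T$ be regular, let $z\in\mathcal P_d$, and let $|\chi|_{k,\infty,T}\lesssim h^{-k}$ for $k\le d+1$. Then
$$[I_T(\chi z)]_{h,\infty,T}\lesssim[z]_{h,\infty,T},\qquad [I_T(\chi z)]_{h,T}\lesssim[z]_{h,T}. \tag{A.3}$$
Indeed, for $k\le q$, Lemma 2(ii) and the Leibniz rule give
$$h^k|\chi z-I_T(\chi z)|_{k,\infty,T}\lesssim(|T|/h)^{d+1-k}\sum_{i\le d}h^i|z|_{i,\infty,T}.$$
For $i>q$ use $|z|_{i,\infty,T}\lesssim|T|^{q-i}|z|_{q,\infty,T}$. All resulting powers of $|T|/h\le1$ are positive, which proves the first bound. The second follows because $\|P\|_T\asymp|T|^{3/2}\|P\|_{\infty,T}$ for $P\in\mathcal P_d$ on a regular tetrahedron.

Next take a smooth lattice partition of unity on $\mathbb R^3$ whose members are supported in closed balls of radius $h/4$ and have $k$th derivatives $O(h^{-k})$. Keep the members whose supports meet the mesh. A support that meets an exceptional tetrahedron lies in its cluster. For each cluster, replace all such members by their sum. Call the resulting functions $\chi_j$.

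Let $J(T)$ be the set of $j$ such that $\operatorname{supp}\chi_j$ meets $T$. If $T$ is regular, then $J(T)$ has bounded size. If $T$ is exceptional, then $J(T)$ has one element $j$, and $\chi_j=1$ on $T$.

Let $\Omega_j$ be the union of the tetrahedra with $j\in J(T)$, and choose $y_j\in\Omega_j\cap\Omega$. By construction, $\operatorname{diam}\Omega_j\le3\Lambda(y)$ for all $y\in\Omega_j\cap\Omega$. On an $(h,L)$-tame mesh, $\operatorname{diam}\Omega_j\le3Lh$.

**Lemma A.1.** *(i) Given $g_j\in\mathcal S$, the polynomials $I_T(\sum_j\chi_jg_{j,T})$ define a spline $\Pi\in\mathcal S$. For every $f$ that is smooth on $T$,*
$$[\Pi-f]_{h,T}\lesssim\sum_{j\in J(T)}[g_j-f]_{h,T},$$
*and the same holds for $[\,\cdot\,]_{h,\infty,T}$.*

*(ii) For $u\in C^\infty(\mathbb R^3)$ there is $g\in\mathcal S$ such that, whenever $y\in T\cap\Omega$,*
$$[g-u]_{h,\infty,T}\lesssim\Lambda(y)^{d+1}|u|_{d+1,\infty,\mathbb R^3}.$$

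*Proof.* Lemma 2(i) shows that $\Pi\in\mathcal S$. Fix $i\in J(T)$. If $T$ is exceptional, then $\Pi=g_i$ on $T$. If $T$ is regular, then $\Pi=g_i+\sum_{j\in J(T)}I_T\{\chi_j(g_j-g_i)\}$ on $T$, and (A.3) applies. This proves (i). For (ii), take $f=u$ and let $g_j$ be the degree $d$ Taylor polynomial of $u$ at $y_j$. ∎

### A.3. Cutting off a spline

Fix $x\in\Omega$ and $t\ge b$. Let $\omega$ be a smooth function with $k$th derivatives $O(b^{-k})$ that equals $0$ on $B(x,t)$ and $1$ outside $B(x,t+b)$. Put
$$\Sigma_c=\{y\in\Omega:\ t-cb\le|y-x|<t+cb\}.$$

**Lemma A.2.** *Under (A4) there is a constant $C_1>1$ such that for each $g\in\mathcal S$ there is $\widetilde g\in\mathcal S$ with*
$$\widetilde g=\omega g\ \text{ on }\Omega\setminus\Sigma_{C_1},\qquad [\widetilde g-\omega g]_{b,\Omega}\lesssim[g]_{b,\Sigma_{C_1}}.$$

We use the Bramble–Hilbert lemma in the following form. For $y\in\Omega$, $H$ in a bounded range and $g\in H^q(\Omega)$, there is $P\in\mathcal P_{q-1}$ with
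$$[g-P]_{H,B(y,H)}+H^{3/2}\|g-P\|_{\infty,B(y,H)\cap\Omega}\lesssim H^q|g|_{q,B(y,CH)}. \tag{A.4}$$
For small $H$, the Lipschitz property places $B(y,H)\cap\Omega$ in a subdomain of diameter $O(H)$ that is star-shaped with respect to a ball of radius comparable to $H$. Then (A.4) is given by Brenner and Scott (2008, Proposition 4.3.2 and Lemma 4.3.8). For larger $H$, use the same inequalities on $\Omega$ itself.

*Proof of Lemma A.2.* If $b=\varrho_\triangle$, then $|T|\le Kb\le K\varrho_T$ for all $T$. Take $\widetilde g_T=I_T(\omega g_T)$ and apply (A.3) with $(h,\beta)$ replaced by $(Kb,K)$.

Otherwise $r\ge q-1$. Then $g\in H^q(\Omega)$ and $d\ge2q-1$. Put $H=4Lh\le4Kb$, $B_j=B(y_j,H)\supset\Omega_j$ and $B_j^*=B(y_j,CH)$. Let $P_j$ be the polynomial in (A.4) for $B_j$, and let $\omega_j$ be the degree $q$ Taylor polynomial of $\omega$ at $y_j$. Define
$$g_j=\omega(y_j)(g-P_j)+\omega_jP_j\in\mathcal S,$$
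and let $\widetilde g=\Pi$ be the patched spline of Lemma A.1. We have
$$g_j-\omega g=\{\omega(y_j)-\omega\}(g-P_j)+(\omega_j-\omega)P_j .$$

In the norm $[\,\cdot\,]_{H,\infty,B_j}$, the factor $\omega(y_j)-\omega$ is $O(H/b)$ and the factor $\omega_j-\omega$ is $O\{(H/b)^{q+1}\}$. By (A.4),
$$[g-P_j]_{H,B_j}\lesssim(H/b)^q[g]_{b,B_j^*},\qquad [P_j]_{H,B_j}\lesssim[g]_{b,B_j^*}.$$
Therefore
$$[g_j-\omega g]_{h,B_j}\le[g_j-\omega g]_{H,B_j}\lesssim(H/b)^{q+1}[g]_{b,B_j^*}.$$

If $\omega$ is constant on $B_j$, then $g_j=\omega g$ there. For all other $j$, we have $B_j^*\cap\Omega\subset\Sigma_{C_1}$ once $C_1$ is large. Lemma A.1(i) now gives $\widetilde g=\omega g$ outside $\Sigma_{C_1}$.

Distinct indices $j$ have distinct lattice points within $O(H)$ of $y_j$, so the balls $B_j^*$ overlap at most $O(L^3)$ times. Summing the squared bounds of Lemma A.1(i) over $T$, and passing from scale $h$ to scale $b$, we get
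$$[\widetilde g-\omega g]_{b,\Omega}^2\lesssim(b/h)^{2q}(H/b)^{2q+2}L^3[g]_{b,\Sigma_{C_1}}^2\asymp L^{2q+5}(h/b)^2[g]_{b,\Sigma_{C_1}}^2 .$$
By (A4), $L^{2q+5}(h/b)^2\le K^2$. ∎

### A.4. Proof of Lemma 1

*Coupling.* Extend each of the two vertex samples to an infinite i.i.d. sequence. Stop each at an independent Poisson time of mean $M/2$, and again after a further independent Poisson time of mean $3M/2$. This gives Poisson processes $\mathcal V^-\subset\mathcal V^+$ with intensities comparable to $M$ on $\mathcal D$. The processes $\mathcal V^-$ and $\mathcal V^+\setminus\mathcal V^-$ are independent.

Put $\tau=\operatorname{dist}(\Omega,\partial\mathcal D)/4$. Let $E_M$ be the event that the vertex set lies between $\mathcal V^-$ and $\mathcal V^+$ and meets every open ball of radius $\tau$ in $\mathcal D$. Then $\Pr(E_M)\to1$. On $E_M$, no vertex-free half-space, and no vertex-free ball of radius at least $\tau$, can touch $\overline\Omega$. So $\triangle_M$ covers $\Omega$, and all its circumballs lie in $\mathcal D$.

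*Bad cubes.* Tile space by cubes $Q$ of side $h$, and let $Q^*$ be the $4h$-neighborhood of $Q$. Call $Q$ *bad* if either

- (a) some ball of radius $h/2$ in $Q^*\cap\mathcal D$ misses $\mathcal V^-$, or
- (b) four points of $\mathcal V^+\cap Q^*$ span a tetrahedron $T$ that meets $\Omega$, with $|T|\le h$ and $\varrho_T<h/\beta$.

On $E_M$, every cube within distance $h$ of an exceptional $T$ is bad. If $|T|>h$, its empty circumball gives (a). Otherwise (b) holds.

A ball of radius $h/2$ contains a cell of a grid of side $h/4$. So (a) has probability at most $Ce^{-cA^3}$, with constants independent of $A$.

For (b), write $\beta=4\theta^{-2}$. Suppose that $T$ has inradius at least $\theta h$ and contains a point $y$ with $B(y,\theta h)\subset\Omega$. Shrinking $T$ about $y$ by the factor $\theta/2$ gives $\varrho_T\ge\theta^2h/2>h/\beta$. A quadruple in (b) is therefore of one of two kinds.

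1. The inradius of $T$ is less than $\theta h$. By scaling and dominated convergence, such quadruples in $(Q^*)^4$ have measure $h^{12}o(1)$ as $\theta\to0$.
2. The tetrahedron meets $\Omega$ only within distance $\theta h$ of $\partial\Omega$. For large $M$, in suitable coordinates, $\Omega$ is a Lipschitz subgraph $\{x_3<\varphi(x_1,x_2)\}$ near $Q^*$. Then $0<\max_T(\varphi-x_3)\le C\theta h$. A vertical translation of all four points changes this maximum at unit speed. By Fubini's theorem, such quadruples have measure at most $C\theta h^{12}$.

The expected number of quadruples in (b) is at most $CM^4$ times their measure, which is $A^{12}o(1)$. Choosing first $A$ and then $\beta$, we make $p=\sup_Q\Pr(Q\text{ is bad})$ as small as we wish.

*Clusters.* Cubes with disjoint neighborhoods $Q^*$ are bad independently. Among any $l$ distinct cubes, at least $c_0l$ have disjoint neighborhoods, for an absolute constant $c_0$. A self-avoiding chain of $l$ touching bad cubes from a given cube therefore exists with probability at most $26^lp^{c_0l}$. For small $p$ this is at most $e^{-l}$.

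On $E_M$, the event $\Lambda(y)>kh$ with $k$ large produces such a chain, of length at least $ck$, from one of boundedly many cubes near $y$. This proves the tail bound. A union bound over the $O(M)$ cubes meeting $\mathcal D$ proves tameness.

*Number of tetrahedra.* Consider a quadruple of diameter $t$ whose circumball lies in $\mathcal D$. That ball misses the other vertices with probability at most $e^{-cMt^3}$. Hence
$$\mathrm E(N1_{E_M})\lesssim M^4\int_0^\infty t^8e^{-cMt^3}dt\lesssim M .\qquad∎$$

## B. Proofs of the theoretical results

### B.1. Preliminaries

Let $m_t$ be the convolution of the extension of $m$ with a smooth compactly supported kernel at scale $t$. Choose the kernel to have integral one and vanishing moments of orders $1,\dots,d$. Taylor's formula gives, on $\mathbb R^3$,
$$\|m-m_t\|_\infty\lesssim t^s,\qquad |m_t|_{k,\infty}\lesssim t^{\min(s-k,0)},\quad k\le d+1. \tag{B.1}$$

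*Proof of Lemma 3.* Let $P\in\mathcal P_d$ and let $B\subset\Omega$ be a ball. By Markov's inequality, $|P|\ge\|P\|_{\infty,B}/2$ on a sub-ball of comparable radius. If the radius of $B$ is at least a large multiple of $\delta_n$, then (A3) gives
$$\|P\|_{n,B}^2\asymp\operatorname{vol}(B)\|P\|_{\infty,B}^2. \tag{B.2}$$

Let $X\subset\Omega$ have diameter $O(t)$ and contain a ball of radius $c(\Omega)t$. By (B.2), (A3) and polynomial norm equivalence, the four quantities
$$t^{3/2}\|\cdot\|_{\infty,X},\qquad[\,\cdot\,]_{t,X},\qquad\|\cdot\|_X,\qquad\|\cdot\|_{n,X}$$
are comparable on $\mathcal P_d$.

In case (ii), take $X=T\cap\Omega$ and sum over the tetrahedra meeting $U$. They have bounded overlap, and $\lambda\le t^{2q}$.

In case (i), take $X=B(y,t)\cap\Omega$, which contains such a ball by the Lipschitz property. Let $P$ be given by (A.4) with $H=t$. All four quantities are $O(t^q|g|_{q,B(y,Ct)})$ on $g-P$. So on $g$, each is bounded by a constant times any other plus this term. Square, and sum over a maximal $t$-separated set of points $y\in U$. ∎

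*Proof of Lemma 4.* Lemma 3 shows that $a$ is positive definite on $\mathcal S$. It also gives $a(G_x)=G_x(x)\lesssim b^{-3/2}a(G_x)^{1/2}$, so $a(G_x)\lesssim b^{-3}$.

Put $\Phi(t)=a_{\Omega\setminus B(x,t)}(G_x)$. Apply Lemma A.2 to $G_x$ to obtain $\widetilde G$. The two inequalities of Lemma 3 give constants $C_2>C_1'>C_1$ with
$$a_{\Sigma_{C_1}}(\widetilde G)\lesssim[\widetilde G]_{b,\Sigma_{C_1'}}^2\lesssim[G_x]_{b,\Sigma_{C_1'}}^2\lesssim a_{\Sigma_{C_2}}(G_x).$$
For $t>C_2b$ we have $a(G_x,\widetilde G)=\widetilde G(x)=0$. This says that $\Phi(t+C_1b)=-a_{\Sigma_{C_1}}(G_x,\widetilde G)$. By the Cauchy–Schwarz inequality,
$$\Phi(t+C_2b)\le C\{\Phi(t-C_2b)-\Phi(t+C_2b)\}.$$
Thus $\Phi$ decreases by the factor $C/(C+1)$ over each step of length $2C_2b$, and $\Phi(t)\lesssim b^{-3}e^{-2ct/b}$. Lemma 3 with $U=B(y,b)\cap\Omega$ completes the proof. ∎

Covering $\Omega$ by balls of radius $b$ and using (A3) and Lemma 4, we obtain, uniformly in $x$,
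$$\frac1n\sum_i|G_x(p_i)|\lesssim1,\qquad \|G_x\|_n^2\lesssim b^{-3},\qquad \max_{|\alpha|=q}\int_\Omega|D^\alpha G_x|\lesssim b^{-q}. \tag{B.3}$$

### B.2. Size of the bias and noise terms

*Proof of Proposition 1.* Apply Lemma A.1(ii) to $u=m_b$. Since $d\ge q$ and $Lh\lesssim b$, the resulting spline satisfies
$$[g-m_b]_{b,\infty,\Omega}\lesssim(b/h)^q(Lh/b)^{d+1}b^s\lesssim L^{q+1}(h/b)\,b^s\lesssim b^s .$$
With (B.1), this gives $\|g-m\|_\infty\lesssim b^s$ and $|g|_{q,\infty}\lesssim1+b^{s-q}$. By the definition of $G_x$,
$$\overline m(x)-g(x)=\langle m-g,G_x\rangle_n-\lambda\langle g,G_x\rangle_q .$$
By (B.3), the right side is $O\{b^s+\lambda b^{-q}(1+b^{s-q})\}$. Finally use $\lambda\le b^{2q}$. ∎

*Proof of Proposition 2.* The variance bound follows from (B.3).

For the supremum, note that $|G_y(x)-G_y(x')|\lesssim b^{-4}|x-x'|^{1/2}$. If $b=\varrho_\triangle$, this follows from Markov's inequality. Otherwise it follows from $\|G_y\|_{H^2(\Omega)}\lesssim b^{-7/2}$ and the embedding $H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$.

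Assumption (A3) forces $\delta_n\gtrsim n^{-1/3}$, so $b\gtrsim n^{-1/3}$. By the symmetry of $G$, restricting the supremum to an $n^{-5}$-net changes $\mathrm E_*\|\xi\|_\infty$ by $O(1/n)$. The net has $O(n^{15})$ points.

Put $\tau=(n/\log n)^{1/\nu}$. Split $\epsilon_i$ into the centered versions of $\epsilon_i1(|\epsilon_i|\le\tau)$ and $\epsilon_i1(|\epsilon_i|>\tau)$. Since $|G_x|\lesssim b^{-3}$, the second part contributes $O(b^{-3}\tau^{1-\nu})$ in expectation.

For the first part, the summands in (3.1) are $O\{\tau/(nb^3)\}$ and their total variance is $O\{1/(nb^3)\}$. Bernstein's inequality and a union bound show that the expected maximum over the net is at most a constant times
$$\Big(\frac{\log n}{nb^3}\Big)^{1/2}+\frac{\tau\log n}{nb^3}.$$
The result follows from $\tau^{1-\nu}=\tau\log n/n=(\log n/n)^{1-1/\nu}$. ∎

### B.3. Proofs of Theorems 2 and 3

**Lemma B.1.** *Assume (A2), and suppose that $\|f\|^2\lesssim a(f)$ for all $f\in\mathcal S$. Then for every $g\in\mathcal S$,*
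$$\mathrm E_*\|\widehat m-m\|^2\lesssim\|g-m\|^2+\|g-m\|_n^2+\lambda|g|_q^2+n^{-1}\min\{N,\sup_xG_x(x)\}.$$

*Proof.* For $f\in\mathcal S$ we have $a(\overline m-g,f)=\langle m-g,f\rangle_n-\lambda\langle g,f\rangle_q$. Taking $f=\overline m-g$ gives $a(\overline m-g)\le\|m-g\|_n^2+\lambda|g|_q^2$.

For an $a$-orthonormal basis $\{\phi_k\}$ of $\mathcal S$,
$$\mathrm E_*a(\xi)=\sum_k\mathrm E_*\Big\{\frac1n\sum_i\epsilon_i\phi_k(p_i)\Big\}^2\lesssim\frac1n\sum_k\|\phi_k\|_n^2 .$$
The last sum is at most $\dim\mathcal S\lesssim N$. It also equals $n^{-1}\sum_iG_{p_i}(p_i)$. ∎

Now assume (A1)–(A3), $r\ge q-1$, $s\ge q$ and $(C_0\delta_n)^{2q}\le\lambda\le1$. On any mesh, Lemma 3(i) gives the hypothesis of Lemma B.1 and the bound $G_x(x)\lesssim\lambda^{-3/(2q)}$. It also gives $\|g-m_t\|_n^2\lesssim\|g-m_t\|^2+\lambda|g-m_t|_q^2$. With (B.1), we obtain for all $t>0$ and $g\in\mathcal S$ that
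$$\mathrm E_*\|\widehat m-m\|^2\lesssim t^{2s}+\lambda+\|g-m_t\|^2+\lambda|g-m_t|_q^2+\frac{\min\{N,\lambda^{-3/(2q)}\}}n. \tag{B.4}$$

*Proof of Theorem 2.* With probability tending to one, (A3) holds with $\delta_n\asymp(\log n/n)^{1/3}$, and the mesh is $(h,L)$-tame with $h=AM^{-1/3}$ and $L=C\log n$.

In (i), the condition on $M$ gives $L^{q+3}h\lesssim\lambda^{1/(2q)}$. It also shows that $\delta_n$ and $\varrho_\triangle\le Lh$ are both $o(\lambda^{1/(2q)})$. So (A4) holds with $b=\lambda^{1/(2q)}$, and Theorem 1 applies. When $s\le q$, we have $\lambda b^{-q}=b^q\le b^s$, which gives the stated rate.

For (ii), take $t=h$ and apply Lemma A.1(ii) to $m_h$. Since $s\ge q$,
$$\|g-m_h\|^2+\lambda|g-m_h|_q^2\lesssim(h^{2s}+\lambda)\int_\Omega\{\Lambda(y)/h\}^{2d+2}dy .$$
By Lemma 1, the integral has bounded expectation on $E_M$, and $N=O_P(M)$. The claim follows from (B.4). ∎

*Proof of Theorem 3.* Take $t=\overline h_\lambda$ and apply Lemma 2(iii) to $m_t$. By (B.1),
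$$\sum_TV_T\big(\|g-m_t\|_{\infty,T}^2+\lambda|g-m_t|_{2,\infty,T}^2\big)\lesssim\overline h_\lambda^{\,2d+2}t^{2s-2d-2}=t^{2s}. \tag{B.5}$$
In case (a), insert this in (B.4).

In case (b), the proof of (B.2) applies to each $T$, with a small homothetic copy of $T$ in place of the sub-ball. Its constants do not depend on the shape of $T$, by affine invariance. Hence $\|f\|^2\lesssim\|f\|_n^2$ on $\mathcal S$. Also $\|g-m_t\|_n^2\lesssim\sum_TV_T\|g-m_t\|_{\infty,T}^2$. Lemma B.1 and (B.5) now give the bound with $N/n$ as its last term. If (a) fails, then $N\lesssim\delta_n^{-3}\lesssim\lambda^{-3/4}$, so this is the stated bound. ∎

### B.4. Proof of Proposition 3

*The mesh.* Put $\theta=(h/\eta)^{2d+2}$, which is at most $1/4$ when $C$ is large. Divide the $(x_2,x_3)$-square into squares of side $h$. In each, let $o$ be the center, let $o'=o+(\theta h,0)$, and let $c_\pm=o+(h/2,\pm h/2)$. Join $o$ to the four corners, and join $o'$ to $o$ and $c_\pm$. The two triangles $oo'c_\pm$ have area $\theta h^2/4$. All others have area comparable to $h^2$.

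Extend this planar mesh in the $x_1$-direction. On the lines through the points $o'$, place vertices at $0$, $1$ and the odd multiples of $h/2$. On all other lines, place them at the multiples of $h$. Order the vertices by $x_1$, breaking ties by a fixed order of the lines.

In each prism, start from the triangle at $x_1=0$. Join the next vertex on its three lines to the current triangle to form a tetrahedron, let that vertex replace its predecessor on the same line, and repeat. The subdivision of each wall depends only on the order on its two lines, so the result is a triangulation.

It has $|T|\asymp h$ and $N\asymp h^{-3}$. Volumes are comparable to $\theta h^3$ in the thin prisms and to $h^3$ elsewhere. Every face has area at least $3V_T/|T|$, so $R_T\lesssim h^4/V_T$. The wall over $oo'$ is a zigzag of triangles which, apart from the two at its ends, have circumradius at least $h/(8\theta)$. Hence $\overline h_0^{\,2d+2}\asymp h^{2d+2}/\theta=\eta^{2d+2}$.

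*Two nearby traces.* Let $g\in\mathcal S_d^1(\triangle)$. Fix a square, and let $Z$ be the column over it. Put $U(x_1)=g(x_1,o)$ and $\widetilde U(x_1)=g(x_1,o')$.

A triangle $F$ of the wall over $oo'$ lies between two thin tetrahedra $T_\pm$. Among their edge vectors are one parallel to the $x_1$-axis of length at least $h/2$, and two of the form $(O(h),h/2,\pm h/2)$. By affine invariance, the derivative of $g_T$ along any edge vector of $T$ is at most $CV_T^{-1/2}\|g\|_T$ on $T$. Since $\nabla g$ is continuous across $F$,
$$\|\nabla g\|_{\infty,F}^2\lesssim h^{-2}(\theta h^3)^{-1}\|g\|_{T_+\cup T_-}^2 .$$
The wall has width $\theta h$, and each $F$ has area $O(\theta h^2)$. Therefore
$$\|U-\widetilde U\|_{L^2(0,1)}^2\le\theta h\int_{\rm wall}|\nabla g|^2\lesssim\theta h^{-2}\|g\|_Z^2 .$$

Let $\Delta_t$ be the forward difference with step $t$, and put $t_0=h/(2d+2)$. The interior knots of $U$ are at least $h/2$ away from those of $\widetilde U$. So on every interval of length $h/2$, one of $U$ and $\widetilde U$ is a polynomial of degree $d$. It follows that
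$$|\Delta_{t_0}^{d+1}U|\le|\Delta_{t_0}^{d+1}(U-\widetilde U)|.$$
If $t=jt_0\le1/(2d+2)$ with $j$ a positive integer, then $\Delta_t^{d+1}$ is a sum of $j^{d+1}$ translates of $\Delta_{t_0}^{d+1}$. Thus
$$\|\Delta_t^{d+1}U\|_{L^2(0,1/2)}\lesssim(t/h)^{d+1}\theta^{1/2}h^{-1}\|g\|_Z=(t/\eta)^{d+1}h^{-1}\|g\|_Z. \tag{B.6}$$

*The target.* Let $m(x)=t^s\sin(\pi x_1/t)$. Its Hölder norm of order $s$ is bounded, and $\|\Delta_t^{d+1}m\|_{L^2(0,1/2)}\gtrsim t^s$.

Each segment of the line through $o$ is an edge of a tetrahedron of volume comparable to $h^3$. On that tetrahedron, comparing $m$ with a constant gives $\|g-m\|_{\infty,T}\lesssim h^{-3/2}\|g-m\|_T+ht^{s-1}$. Hence
$$\|U-m\|_{L^2(0,1)}\lesssim h^{-1}\|g-m\|_Z+ht^{s-1}.$$
Combine this with (B.6), square, and average over the $h^{-2}$ columns. We obtain
$$t^s\lesssim\|g-m\|+(h/t)\,t^s+(t/\eta)^{d+1}\big(t^s+\|g-m\|\big).$$

Choose $t\in[c\eta,2c\eta]$ with $c$ small, and then take $C$ in the condition $\eta\ge Ch$ large. The multiples of $t^s$ on the right are absorbed on the left, so $\|g-m\|\gtrsim\eta^s$. Multiplying $m$ by a constant gives (A1). ∎
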